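\documentclass[conference,12pt,onecolumn,a4paper]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\newtheorem{proposition}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{remark}{Remark}
\def\Prf{\vspace{2ex}\noindent{\bf Proof: }}
\def\endpf{\hfill{$\blacksquare$}\medskip}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{The Exact Temperature Threshold for Learning the Fixed Regret Minority Game in Heterogeneous DTNs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the logit learning algorithm by which the relays of a Delay Tolerant Network (DTN) decide whether to be active, when each of $n_s$ sources pays a reward $r$ to the first relay that delivers its message. Chahin et al.\ gave the convergence condition $\beta n_s r<1$ on the temperature $\beta$, under homogeneous mobility. For the fixed regret utility we find the exact threshold over all mobility patterns, assuming that delivery times do not depend on the relays' decisions and are i.i.d.\ across rounds. If $\beta n_s r\le 8$, the algorithm converges almost surely to a unique rest point, for any number of relays, any energy costs and any joint law of the delivery times. For every value above $8$ there is a network of five relays in which, with step sizes $1/k$ and zero initial perceptions, it almost surely fails to converge.

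Under homogeneous mobility we prove almost sure convergence at every temperature, for both the fixed regret and the zero-sum utility. If moreover the relays' delivery times are independent and at least $2m\ge8$ relays are willing to compete against $m$ others, the limit is unique for $\beta n_s r\le 4(m-3)^2$ (half of this for the zero-sum utility). The constant $4$ is asymptotically optimal.
\end{abstract}

\section{Introduction}

In a Delay Tolerant Network (DTN), messages travel on board of mobile devices and are handed over during occasional contacts. Carrying a message costs energy, so the owners of the devices need a reason to take part. Chahin, Sidi, El-Azouzi, De Pellegrini and Walrand \cite{chahin} proposed to reward the first relay that reaches the destination. Activation then pays only when few relays are active, as in a Minority Game, and the size of the reward selects a target number $\Psi$ of active relays.

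Relays cannot compute an equilibrium of this game, since they know neither their opponents nor the mobility. In \cite{chahin} each relay averages the payoffs it obtains from each action and chooses by a logit rule with parameter $\beta$, called there the temperature. The main result \cite[Theorems 1 and 2]{chahin} states that, with $n_s$ sources and reward $r$, this process converges almost surely to a unique, globally stable point if $\beta n_s r<1$. In that range the choices are close to coin tosses, and the accompanying bound on the gain from deviating exceeds the whole reward. Moreover, all relays must move alike; inhomogeneous mobility is left there as future work.

{\noindent\em Contribution of the paper:} We keep the algorithm unchanged and determine how large $\beta$ can be.
\begin{itemize}
\item Our main result concerns the fixed regret utility and delivery times that do not depend on the relays' decisions. The condition $\beta n_s r\le8$ gives the full conclusion of \cite{chahin} for any number of relays and any heterogeneous or correlated mobility, i.i.d.\ across rounds (Theorem~\ref{thm:eight}). Above $8$, convergence itself can fail with probability one (Theorem~\ref{thm:fail}).
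\item Under homogeneous mobility the algorithm converges almost surely at every temperature, for both utilities defined in Sec.~\ref{sec:model} and for arbitrary individual rewards and costs (Theorem~\ref{thm:all}).
\item If in addition delivery times are independent and rewards are tuned to a target $5\le\Psi\le N/2+1$, where $N$ is the number of relays, the limit is unique and globally stable up to $\beta n_s r=4(\Psi-4)^2$ for the fixed regret utility, and half of this for the zero-sum one (Theorem~\ref{thm:quad}).
\end{itemize}
The main new tool is a sharp inequality for the probabilities of delivering first (Proposition~\ref{prop:race}), whose constant does not depend on $N$.

\medskip
\noindent\textbf{Background on payoff-based learning and logit equilibria:}\\
{\em The learning procedure.} The algorithm and the contraction method appear in Cominetti, Melo and Sorin \cite{cms}. For congestion games with largest payoff increment $\Delta$, they prove global convergence when $(N-1)\beta\Delta<2$. For identical players they also obtain uniqueness and local attraction when $\beta\Delta<1$. Bravo \cite{bravo} treats a variant under similar conditions. Dumett and Cominetti \cite{dumett} allow every $\beta$ for two players and two routes, and show that the mean dynamics converges from almost every initial point. For two identical relays that always deliver, their stability criterion yields the value $8$. We show that no larger population and no mobility pattern lowers this value.

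{\em Related dynamics.} If updates are divided by the probability of the action played \cite{leslie}, one obtains a different dynamics. It converges in potential games \cite{cgm}, and in games whose lack of monotonicity is compensated by the entropy \cite{gao}. Our use of monotonicity follows \cite{gao} and Rosen \cite{rosen}. Wang \cite{wang} gives sharp spectral thresholds for logit systems with affine payoffs; our payoffs have degree up to $N-1$. The Lyapunov function of Theorem~\ref{thm:all} adds a correction term to Rosenthal's potential \cite{rosenthal} perturbed by entropy, which was used for perturbed best responses in \cite{hs,kets}. The sorting of players in Proposition~\ref{prop:sort} was shown for other learning models by Duffy and Hopkins \cite{duffy}.

The model is given in Sec.~\ref{sec:model}, and the algorithm with some standard tools in Sec.~\ref{sec:algo}. Homogeneous mobility is treated in Sec.~\ref{sec:homo} and arbitrary mobility in Sec.~\ref{sec:hetero}. The bounds are compared on an example in Sec.~\ref{sec:appl}. Limitations are discussed in Sec.~\ref{sec:discuss}, and Sec.~\ref{sec:concl} concludes.

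\section{Network model}\label{sec:model}

\subsection{System architecture and reward mechanism}

There are $n_s$ sources and $N\ge2$ relays. In each round, of duration $\tau$, relay $i$ is either active ($T$), at cost $g_i\tau$, or silent ($S$). Each source pays it $r_i>0$ if it delivers first. Mobility is i.i.d.\ across rounds.

Suppose that each relay $j$ is independently active with probability $p_j$, and let $q_j=1-p_j$. We denote by $W_i(p)$ the probability, averaged over the sources, that relay $i$ wins the reward if it is active. It is a polynomial, affine in each $p_j$ and independent of $p_i$. We write $DW=(\partial W_i/\partial p_j)_{i,j}$. Each result will state which of the following assumptions it uses.

{\bf Assumption R} (race). For each message, mobility determines a random ordered list $\ell$, independently of the relays' decisions. It contains the relays that would deliver within time $\tau$ if active, in order of delivery, with ties broken at random. Thus
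\begin{equation}\label{eq:race}
W_i(p)=\E\Big[\mathbf 1_{\{i\in\ell\}}\prod_{j\text{ before }i\text{ in }\ell}q_j\Big],\qquad d_i:=\Pr(i\in\ell).
\end{equation}
The law of $\ell$ is arbitrary. This describes two-hop routing under any mobility.

{\bf Assumption H} (homogeneous mobility). An active relay wins with a probability $P_{succ}(k)$ that depends only on the number $k$ of active relays. This is the setting of \cite{chahin}, except that $P_{succ}$ need not be decreasing.

{\bf Assumption I} (independent homogeneous race). Assumption R holds with i.i.d.\ delivery times, and $d_i=d>0$. Then H holds too, with
\begin{equation}\label{eq:iid}
P_{succ}(k)=\frac{1-(1-d)^k}{k}=\int_0^d(1-t)^{k-1}dt,\qquad W_i(p)=\int_0^d\prod_{j\ne i}(1-p_jt)\,dt .
\end{equation}

\subsection{Network Game}

The expected utility of an active relay is $G_{iT}=n_sr_iW_i(p)-g_i\tau$. For a silent relay there are two options.

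{\bf Scenario 1} (zero-sum utility): $G_{iS}=-G_{iT}$. This is the form used in the analysis of the fully mixed equilibrium in \cite{chahin}.

{\bf Scenario 2} (fixed regret utility): a silent relay receives the constant $G_{iS}=-\alpha$, where $\alpha\ge0$. The heterogeneous model of \cite{chahin} is the case $\alpha=0$.

\section{Distributed reinforcement learning algorithm}\label{sec:algo}

Relay $i$ stores perceptions $x_{iT},x_{iS}$. In round $k\ge1$ it is active, independently of the others, with probability
\[
p_i=\sigma(z_i),\qquad z_i=\beta(x_{iT}-x_{iS}),\qquad \sigma(z)=\frac1{1+e^{-z}},
\]
where $\beta>0$. It then observes a payoff $\tilde u_i^k$. The observations are uniformly bounded, and their mean, given the past and the current actions of all relays, is the utility of those actions. Only the perception of the action $a$ just played is updated:
\begin{equation}\label{eq:algo}
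x_{ia}^{k+1}=(1-\gamma^k)x_{ia}^k+\gamma^k\tilde u_i^k .
\end{equation}
The steps $\gamma^k\in(0,1]$ are deterministic, with $\sum_k\gamma^k=\infty$ and $\sum_k(\gamma^k)^2<\infty$. Initial perceptions are arbitrary unless stated otherwise. The mean dynamics is
\begin{equation}\label{eq:ode}
\dot x_{iT}=p_i(G_{iT}-x_{iT}),\qquad \dot x_{iS}=q_i(G_{iS}-x_{iS}).
\end{equation}

We use the following normalization:
\[
\begin{array}{llll}
\text{Scenario 1:}&\kappa_i=2\beta n_sr_i,& b_i=2\beta g_i\tau,& s_i=\beta(x_{iT}+x_{iS}),\\
\text{Scenario 2:}&\kappa_i=\beta n_sr_i,& b_i=\beta(g_i\tau-\alpha),& s_i=\beta(x_{iS}+\alpha).
\end{array}
\]
Put $\theta_i=p_i-q_i$ and $f_i(z)=\kappa_iW_i(p)-b_i-z_i$. In the coordinates $(z,s)$, system \eqref{eq:ode} reads
\begin{align}
\text{Scenario 1:}\qquad 2\dot z_i&=f_i-\theta_is_i, & \dot s_i&=\theta_i\dot z_i-2p_iq_is_i,\label{eq:s1}\\
\text{Scenario 2:}\qquad \dot z_i&=p_if_i-\theta_is_i, & \dot s_i&=-q_is_i.\label{eq:s2}
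\end{align}
In both cases the rest points are given by $s=0$ and $f(z)=0$. They correspond to the logit equilibria of the game, and at least one exists by Brouwer's theorem.

\subsection{Criteria for convergence}

Call a cube $K=[-c,c]^{2N}$ {\em large} if $c$ exceeds the absolute values of all payoffs and initial perceptions. A large cube is forward invariant for \eqref{eq:algo} and \eqref{eq:ode}, and its interior contains all rest points. The next three propositions are applications of known results.

\begin{proposition}\label{prop:finite}
The set of rest points is finite.
\end{proposition}

\Prf
The set $\{f=0\}$ is compact and real analytic. If it is infinite, the curve selection lemma \cite{loj} gives a nonconstant analytic arc $z(t)$, $t\ge0$ small, inside it. Let $y_i=z_i(t)-z_i(0)$, and relabel so that $y_1,\dots,y_n$, with $n\ge1$, is a basis of the $\mathbb Q$-span of all the $y_i$. Every $e^{z_j}$, hence every $p_j$, is algebraic over $\mathbb C(e^{y_1},\dots,e^{y_n})$. So is every $z_i=\kappa_iW_i(p)-b_i$. Thus $\mathbb C(y_1,\dots,y_n,e^{y_1},\dots,e^{y_n})$ has transcendence degree at most $n$ over $\mathbb C$. Ax's theorem \cite{ax} states that, for $\mathbb Q$-linearly independent power series without constant term, this degree is at least $n+1$. This is a contradiction.
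\endpf

\begin{proposition}\label{prop:sa}
Suppose that on every large cube there is a continuous function $V$ that increases strictly along every nonconstant trajectory of \eqref{eq:ode}. Then $x^k$ converges almost surely to a rest point. If the rest point is unique, it is globally asymptotically stable for \eqref{eq:ode}.
\end{proposition}

\Prf
The iterates are bounded, the vector field is smooth, and the noise is a bounded martingale difference. By \cite[Propositions 4.1 and 4.2]{benaim}, the interpolated process is almost surely an asymptotic pseudotrajectory of \eqref{eq:ode}. By \cite[Corollary 6.6]{benaim}, a precompact asymptotic pseudotrajectory converges to a rest point if there is a strict Lyapunov function and the rest points are countable. Proposition~\ref{prop:finite} supplies the last condition.

A maximizer of $V$ on $K$ must be a rest point. If $x^*$ is the only rest point, then $V(x^*)-V$ is positive on $K\setminus\{x^*\}$ and strictly decreasing along trajectories there. Lyapunov's theorem gives the last claim, since $K$ is arbitrarily large.
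\endpf

\begin{proposition}\label{prop:mono}
Let $C\subseteq(0,1)^N$ be convex and contain the profile $p$ of every rest point. Suppose that
\begin{equation}\label{eq:curv}
v^\top DW(p)\,v\le\sum_i\frac{v_i^2}{\kappa_ip_iq_i}\qquad\text{for all }p\in C,\ v\in\mathbb R^N .
\end{equation}
Then the rest point is unique, and its profile $p^*$ satisfies
\begin{equation}\label{eq:mono}
\sum_i\kappa_i^{-1}(p_i-p_i^*)f_i(z)<0\qquad\text{for all }p\in C\setminus\{p^*\}.
\end{equation}
\end{proposition}

\Prf
Take any rest point, and put $v=p-p^*\neq0$ and $p(t)=p^*+tv$. Since $dz_i/dp_i=1/(p_iq_i)$, the sum in \eqref{eq:mono} equals $\int_0^1h(t)\,dt$, where
\[
h(t)=v^\top DW(p(t))\,v-\sum_i\frac{v_i^2}{\kappa_ip_i(t)q_i(t)} .
\]
By \eqref{eq:curv}, $h\le0$ on $[0,1]$. The function $h$ is rational, and it tends to $-\infty$ when the line $p(t)$ is extended to the boundary of $(0,1)^N$. Hence it has finitely many zeros, and the integral is negative. In particular $f(z)\ne0$, which gives uniqueness.
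\endpf

\subsection{Unstable rest points}

By a {\em standard run} we mean Scenario 2 with initial perceptions $x_{iS}=-\alpha$ and steps $\gamma^k=k^{-\nu}$, where $1/2<\nu\le1$. For $\alpha=0$ this includes the choice made in \cite{chahin}: zero initial perceptions and $\gamma^k=1/k$. In a standard run $s$ stays equal to $0$, and
\[
z^{k+1}=z^k+\gamma^k\big(X(z^k)+\xi^k\big),\qquad X_i=p_if_i,
\]
where $\xi^k$ is a bounded martingale difference.

\begin{proposition}\label{prop:avoid}
Consider a standard run and a rest point $z^*$. Suppose that $DX(z^*)$ has an eigenvalue with positive real part, and that $W_i(0)>W_i(p^*)$ for all $i$. Then $\Pr(z^k\to z^*)=0$.
\end{proposition}

\Prf
Write $\E_k$ for expectation given the past. For a smooth field, these steps and bounded noise, Pemantle's theorem \cite[Theorem 1]{pemantle} gives the conclusion provided that $\E_k(\xi^k\cdot v)^+\ge c>0$ for all unit vectors $v$ whenever $z^k$ is near $z^*$.

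Let $A_i$ be the event that only relay $i$ is active. Its conditional probability is bounded away from zero. With $e_i$ the $i$-th basis vector,
\[
\E_k[\xi^k\mid A_i]=(\kappa_iW_i(0)-b_i-z_i^k)\,e_i-X(z^k).
\]
As $z^k\to z^*$ this tends to $\kappa_i(W_i(0)-W_i(p^*))e_i\neq0$. Given $v$, choose $i$ with $|v_i|\ge N^{-1/2}$. Since $\xi^k$ is centered,
\[
\E_k(\xi^k\cdot v)^+=\tfrac12\E_k|\xi^k\cdot v|\ge\tfrac12\big|\E_k[\mathbf 1_{A_i}\,\xi^k\cdot v]\big|,
\]
which is bounded away from zero near $z^*$, uniformly in $v$.
\endpf

\section{Homogeneous mobility}\label{sec:homo}

\subsection{Convergence at every temperature}

Under Assumption H, let $k_T$ be the random number of active relays and put $\Phi(p)=\E\sum_{k=1}^{k_T}P_{succ}(k)$. Conditioning on the action of relay $i$ gives $\partial\Phi/\partial p_i=W_i$.

\begin{thm}\label{thm:all}
Suppose that Assumption H holds, or more generally that $W=\nabla\Phi$ for a polynomial $\Phi$. In both scenarios, for every $\beta>0$ and all rewards and costs, $x^k$ converges almost surely to a rest point.
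\end{thm}

\Prf
The perturbed potential
\begin{equation}\label{eq:V0}
V_0(p)=\Phi(p)-\sum_i\kappa_i^{-1}\big(b_ip_i+p_i\ln p_i+q_i\ln q_i\big)
\end{equation}
satisfies $\partial V_0/\partial p_i=f_i/\kappa_i$. We take $V=V_0-\sum_iB_i/\kappa_i$, with corrections $B_i$ chosen below. Then $\dot V=\sum_i(f_i\dot p_i-\dot B_i)/\kappa_i$. We drop the index $i$, and use $\dot p=pq\dot z$ and $\frac{d}{dt}(pq)=-\theta\dot p$.

\noindent{\bf Scenario 1}: Let $B=pq(e^s-1-s)$. By \eqref{eq:s1},
\[
\dot B=-\theta\dot p\,(e^s-1-s)+pq(e^s-1)(\theta\dot z-2pqs)=\theta s\dot p-2(pq)^2s(e^s-1).
\]
Since $f=2\dot z+\theta s$, we obtain
\[
f\dot p-\dot B=2pq\,\dot z^2+2(pq)^2s(e^s-1).
\]

\noindent{\bf Scenario 2}: Let $B=s^2/2$. By \eqref{eq:s2}, $pf=\dot z+\theta s$. As $|\theta|<1$,
\[
f\dot p-\dot B=q(\dot z^2+\theta s\dot z+s^2)\ge\tfrac q2(\dot z^2+s^2).
\]

In both scenarios $\dot V\ge0$. Equality forces $\dot z_i=s_i=0$ for all $i$, so it occurs only at rest points. Proposition~\ref{prop:sa} applies.
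\endpf

\subsection{Uniqueness of the limit}

Relay $i$ weakly prefers to be active against $m$ active opponents exactly when
\begin{equation}\label{eq:willing}
b_i\le\kappa_iP_{succ}(m+1).
\end{equation}

\begin{thm}\label{thm:quad}
Suppose that Assumption I holds, in either scenario.
\begin{itemize}
\item[(i)] Let $m\ge4$ be an integer such that at least $2m$ relays satisfy \eqref{eq:willing}. If $\kappa_i\le4(m-3)^2$ for all $i$, there is a unique rest point. It is globally asymptotically stable, and $x^k$ converges to it almost surely.
\item[(ii)] Fix $d$ and $\varepsilon>0$. For all large $m$ there is a network of $2m+4$ identical relays satisfying \eqref{eq:willing}, with $\kappa_i=(4+\varepsilon)m^2$, that has more than one rest point.
\end{itemize}
\end{thm}

\Prf
(i) Let $C=\{p\in(0,1)^N:\sum_jp_j\ge m\}$. The weighted AM--GM inequality gives, for $0\le t\le1$,
\begin{equation}\label{eq:amgm}
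1-p_jt\ge(1-t)^{p_j},\qquad 1-p_jt\ge q_j^{\,t}.
\end{equation}
Suppose that a rest point lies outside $C$. By \eqref{eq:iid} and the first inequality, $W_i\ge\int_0^d(1-t)^mdt=P_{succ}(m+1)$ for all $i$. Every relay satisfying \eqref{eq:willing} then has $z_i\ge0$, that is $p_i\ge1/2$. Hence $\sum_jp_j\ge m$, a contradiction.

Next, differentiating \eqref{eq:iid} gives
\begin{align*}
v^\top DW\,v&=\int_0^dt\prod_j(1-p_jt)\bigg[\sum_i\frac{v_i^2}{(1-p_it)^2}-\Big(\sum_i\frac{v_i}{1-p_it}\Big)^2\bigg]dt\\
&\le\sum_i\frac{v_i^2}{p_iq_i}\int_0^dt\,\frac{p_iq_i}{1-p_it}\prod_{j\ne i}(1-p_jt)\,dt .
\end{align*}
On $C$ the last product is at most $e^{-(m-1)t}$. By the second inequality in \eqref{eq:amgm},
\[
\frac{p_iq_i}{1-p_it}\le(p_iq_i)^{1-t}\le4^{t-1}\le\frac{e^{2t}}4 .
\]
Each integral is therefore at most $\frac14\int_0^\infty te^{-(m-3)t}dt=\frac1{4(m-3)^2}\le1/\kappa_i$. So \eqref{eq:curv} holds on $C$, and the rest point is unique. The other claims follow from Proposition~\ref{prop:sa} with the function $V$ of Theorem~\ref{thm:all}.

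(ii) Let $N=2m+4$, $\kappa=(4+\varepsilon)m^2$ and $\bar p=(\frac12,\dots,\frac12)$. Choose the costs so that $b_i=\kappa W_i(\bar p)$. Then $\bar p$ is the profile of a rest point. For large $m$ we have $W_i(\bar p)\le2/N=1/(m+2)\le P_{succ}(m+1)$, so \eqref{eq:willing} holds. The off-diagonal entries of $DW(\bar p)$ equal $-\delta_m$, where
\[
m^2\delta_m=m^2\int_0^dt(1-t/2)^{2m+2}dt\longrightarrow\int_0^\infty ue^{-u}du=1 .
\]
The second derivative of $V_0$ at $\bar p$ in the direction $e_1-e_2$ is $2\delta_m-8/\kappa$, which is positive for large $m$. So $\bar p$ does not maximize $V_0$ on $[0,1]^N$. A maximizer is interior, because the entropy has infinite slope at the boundary, and it gives a second rest point.
\endpf

\subsection{Approximate Nash Equilibrium}

At any rest point, whatever the mobility, $G_{iT}-G_{iS}=z_i/\beta$. Relay $i$ can thus gain at most
\begin{equation}\label{eq:eps}
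\frac{|z_i|}{\beta(1+e^{|z_i|})}\le\frac1{e\beta}
\end{equation}
by deviating. By Theorem~\ref{thm:all}, under Assumption H the algorithm converges to an $\epsilon$-Nash equilibrium as soon as $\beta\ge1/(e\epsilon)$. The next result describes the limit when $\beta$ is large.

\begin{proposition}\label{prop:sort}
Suppose that Assumption H holds, with $P_{succ}(k)-P_{succ}(k+1)\ge\delta>0$ for $1\le k<N$. In a standard run, the limit almost surely satisfies $p_iq_i\le1/(\delta\beta n_sr_i)$ for all relays but at most one.
\end{proposition}

\Prf
Consider a rest point at which two relays $i\ne j$ violate the bound. There
\[
DX=\operatorname{diag}(\kappa_lp_l)\;M\;\operatorname{diag}(p_lq_l),\qquad M=DW-\operatorname{diag}\Big(\frac1{\kappa_lp_lq_l}\Big).
\]
The matrix $M$ is symmetric, with $M_{ii},M_{jj}>-\delta$ and $M_{ij}\le-\delta$. Hence $(e_i-e_j)^\top M(e_i-e_j)>0$. The matrix $DX$ is similar to $\Lambda M\Lambda$ with $\Lambda=\operatorname{diag}(\kappa_lp_l^2q_l)^{1/2}$, so it has a positive eigenvalue. Also $W_l(0)>W_l(p)$ for all $l$, since $P_{succ}$ is strictly decreasing. Proposition~\ref{prop:avoid} excludes each of the finitely many such rest points.
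\endpf

Thus, for large $\beta$, all relays but at most one end up almost always active or almost always silent. Under these hypotheses the limit stays away from the fully mixed Nash equilibrium sought in \cite{chahin} for fairness. In the range of Theorem~\ref{thm:quad}(i), by contrast, uniqueness forces identical relays to share the load equally.

\section{Heterogeneous mobility}\label{sec:hetero}

In this section we assume only R. The matrix $DW$ need not be symmetric, so the potential is no longer available.

\subsection{Convergence of the Learning Process}

\begin{proposition}\label{prop:race}
Under Assumption R, for all $p\in(0,1)^N$ and $v\in\mathbb R^N$,
\[
v^\top DW(p)\,v\le\frac18\sum_i\frac{d_i\,v_i^2}{p_iq_i}.
\]
\end{proposition}

\Prf
Both sides are linear in the law of $\ell$. It suffices to treat one fixed list, which we label $(1,\dots,n)$. Relays outside the list contribute to neither side. Put
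\[
\pi_j=\prod_{l<j}q_l,\qquad L_j=\sum_{i=j}^nv_i\prod_{j\le l<i}q_l .
\]
Then $\pi_1=1$, $\pi_{j+1}=\pi_jq_j$, $L_{n+1}=0$ and $L_j=v_j+q_jL_{j+1}$. Since $W_i=\pi_i$,
\begin{equation}\label{eq:form}
v^\top DW\,v=-\sum_{j<i\le n}v_iv_j\prod_{l<i,\ l\ne j}q_l=-\sum_{j=1}^n\pi_jv_jL_{j+1}.
\end{equation}
For real numbers $v,L,\pi$ and $q=1-p\in(0,1)$ we have the identity
\begin{multline}\label{eq:sos}
\frac{v^2}{4pq}+2\pi vL+4\pi q(1-\pi q)L^2-4\pi(1-\pi)(v+qL)^2\\
=\frac{\pi\big[4pqL+(1-4(1-\pi)q)v\big]^2+(1-\pi)(1-4\pi q)^2v^2}{4pq}.
\end{multline}
Indeed, on both sides the coefficients of $L^2$, $vL$ and $v^2$ are respectively
\[
4\pi pq,\qquad 2\pi\big(1-4(1-\pi)q\big),\qquad \frac1{4pq}-4\pi(1-\pi).
\]
The right side of \eqref{eq:sos} is nonnegative for $\pi\in[0,1]$. Let $E_j=4\pi_j(1-\pi_j)L_j^2$. Applying \eqref{eq:sos} with $(v,L,\pi,p)=(v_j,L_{j+1},\pi_j,p_j)$ gives
\[
\frac{v_j^2}{4p_jq_j}+2\pi_jv_jL_{j+1}\ge E_j-E_{j+1}.
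\]
Sum over $j$. The right side adds up to $E_1-E_{n+1}=0$, and \eqref{eq:form} gives the claim.
\endpf

\begin{thm}\label{thm:eight}
Suppose that Assumption R holds, in Scenario 2, and that
\[
\beta n_sr_id_i\le8\qquad\text{for all }i .
\]
This is the case whenever $\beta n_s\max_ir_i\le8$. Then, for all $N$ and all costs, there is a unique rest point $x^*$. It is globally asymptotically stable, and $x^k\to x^*$ almost surely.
\end{thm}

\Prf
Since $d_i/8\le1/\kappa_i$, Proposition~\ref{prop:race} gives \eqref{eq:curv} on $C=(0,1)^N$. So the rest point is unique and \eqref{eq:mono} holds. Fix a large cube, and let $\rho>0$ be a lower bound on it for all $p_i$ and $q_i$. Define
\[
V=-\sum_i\frac1{\kappa_i}\bigg[\int_{z_i^*}^{z_i}\Big(1-\frac{p_i^*}{\sigma(u)}\Big)du+\frac2{\rho^2}|s_i|\bigg].
\]
By \eqref{eq:s2}, each $s_i$ keeps its sign along a trajectory, and $\frac d{dt}|s_i|=-q_i|s_i|$. Hence
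\begin{align*}
-\dot V&=\sum_i\frac1{\kappa_i}\Big[(p_i-p_i^*)f_i-\frac{p_i-p_i^*}{p_i}\,\theta_is_i-\frac{2q_i}{\rho^2}|s_i|\Big]\\
&\le\sum_i\frac{(p_i-p_i^*)f_i}{\kappa_i}-\frac1\rho\sum_i\frac{|s_i|}{\kappa_i}.
\end{align*}
By \eqref{eq:mono}, this is negative unless $p=p^*$ and $s=0$. Proposition~\ref{prop:sa} completes the proof.
\endpf

\subsection{Failure of convergence above the threshold}

Just above $8$, two competing relays can form a bistable pair. We add three relays with high costs. They are rarely active, so they learn slowly, and they push the pair back from whichever side it leans to. A bistable unit with slow negative feedback is a classical source of oscillations \cite{fitzhugh}.

\begin{thm}\label{thm:fail}
Let all relays have the same reward $r$, and let $\kappa=\beta n_sr>8$. There are a law of the list $\ell$ on five relays and positive costs such that, in every standard run, the sequence $p^k$ almost surely does not converge. The same then holds for $x^k$.
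\end{thm}

\Prf
Let $0<\eta\le1/8$ be so small that $\omega=4+16\eta\le\kappa/2$; we will decrease $\eta$ further. The list is $(1,2,3,4,5)$ with probability $\omega/\kappa$, is $(5,1)$ with the same probability, and is empty otherwise. Throughout the proof $j$ ranges over $\{2,3,4\}$. By \eqref{eq:race},
\[
\kappa W_1=\omega(1+q_5),\qquad\kappa W_j=\omega\,q_1\cdots q_{j-1},\qquad\kappa W_5=\omega(1+q_1q_2q_3q_4).
\]
Let $p^*=(\frac12,\eta,\eta,\eta,\frac12)$ and $z_i^*=\sigma^{-1}(p_i^*)\le0$. Choose the costs so that $b_i=\kappa W_i(p^*)-z_i^*>0$. Then $z^*$ is a rest point, and $W_i(0)>W_i(p^*)$ for all $i$.

\noindent{\bf Step 1: $z^*$ is the only rest point.} Put $w_j=z_j-z_j^*$, so that $q_j=(1-\eta)/(1-\eta+\eta e^{w_j})$. The equations $f=0$ are
\begin{align*}
w_j&=\omega\big(q_1\cdots q_{j-1}-\tfrac12(1-\eta)^{j-2}\big),\\
z_5&=\omega\big(q_1q_2q_3q_4-\tfrac12(1-\eta)^3\big),\\
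z_1&=\omega\big(q_5-\tfrac12\big).
\end{align*}
The last equation forces $|z_1|\le3$. Given $z_1=y$, the others determine $w_2,w_3,w_4,z_5$ in turn, and the last becomes $y=F(y,\eta)$. The function $F$ is smooth on $[-3,3]\times[0,1/8]$, and $F(0,\eta)=0$. Therefore $R(y,\eta)=F(y,\eta)/y$ extends smoothly to $y=0$. It suffices to show that $R<1$ for small $\eta>0$.

At $\eta=0$ we have $q_j=1$ and $F(y,0)=2\tanh(\tanh(y/2))$. Thus $R(y,0)<1$ for $y\ne0$, and $R(y,0)=1-y^2/6+O(y^4)$. It follows that $R(y,0)\le1-cy^2$ on $[-3,3]$ for some $c>0$.

At $y=0$, differentiation in $y$ gives $q_1'=-\frac14$, $w_j'=-1+O(\eta)$ and $q_j'=\eta+O(\eta^2)$. Hence
\[
z_5'=\omega\Big(-\frac{1-3\eta}4+\frac{3\eta}2\Big)+O(\eta^2)=-\frac\omega4(1-9\eta)+O(\eta^2),
\]
and
\[
R(0,\eta)=-\frac\omega4z_5'=(1+4\eta)^2(1-9\eta)+O(\eta^2)=1-\eta+O(\eta^2).
\]
So $\partial_\eta R(y,0)=-1+O(|y|)$. By Taylor's formula there is a constant $c_1$ such that
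\[
R(y,\eta)\le1-cy^2-\eta+c_1\eta|y|+c_1\eta^2\le1-\eta+\Big(\frac{c_1^2}{4c}+c_1\Big)\eta^2 .
\]
This is less than $1$ for small $\eta>0$.

\noindent{\bf Step 2: $z^*$ is linearly unstable.} Up to terms $O(\eta^2)$ in the coefficients, the linearization of $\dot z=X(z)$ at $z^*$ is
\begin{align*}
2\dot z_1&=-z_1-(1+4\eta)z_5,\\
2\dot z_5&=-z_5-(1+\eta)z_1-2\eta(w_2+w_3+w_4),\\
\dot w_j&=-\eta(z_1+w_j).
\end{align*}
Substitute $z_1=\zeta+u$ and $z_5=\zeta-u$. In the coordinates $(u,w_2,w_3,w_4;\zeta)$ the Jacobian is
\[
J=\begin{pmatrix}\eta J_1+O(\eta^2)&O(\eta)\\O(\eta)&-1+O(\eta)\end{pmatrix},\qquad
J_1=\begin{pmatrix}\frac54&\frac12&\frac12&\frac12\\-1&-1&0&0\\-1&0&-1&0\\-1&0&0&-1\end{pmatrix}.
\]
Take the Schur complement of the last diagonal entry. As $\eta\to0$ we get, locally uniformly in $\mu\in\mathbb C$,
\[
\eta^{-4}\det(\eta\mu I-J)\longrightarrow\det(\mu I-J_1)=(\mu+1)^2\big(\mu^2-\tfrac14\mu+\tfrac14\big).
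\]
The limit vanishes at $\mu=(1\pm\sqrt{-15})/8$. By Hurwitz's theorem, $J$ has eigenvalues with real part $\eta/8+o(\eta)$, which is positive for small $\eta$.

\noindent{\bf Step 3: conclusion.} Fix such an $\eta$. The limit set of $z^k$ is almost surely invariant under the mean dynamics \cite[Theorem 5.7]{benaim}. So a limit must be a rest point, and by Step 1 it must be $z^*$. By Step 2 and Proposition~\ref{prop:avoid}, convergence to $z^*$ has probability zero. Finally, $z^k$ is bounded, so $p^k$ converges only if $z^k$ does.
\endpf

\begin{remark}
A different reward rule removes the threshold. Suppose that, when $k$ active relays deliver by the deadline, each of them receives the fraction $1/k$ of its reward. Let $k_\ell$ be the number of active relays in $\ell$. The expected fractions are the partial derivatives of $\Phi(p)=\E\sum_{k=1}^{k_\ell}1/k$. Theorem~\ref{thm:all} then gives convergence for every $\beta$ and every law of $\ell$. However, a relay learns its share only after the deadline, which requires feedback.
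\end{remark}

\section{Application}\label{sec:appl}

We evaluate the bounds, in Scenario 2, on the two-hop example of \cite{chahin}. There $N=40$, $\Psi=15$, the contact rate is $\lambda=0.03$ and $\tau=100$. Assumption I holds with $d=1-(1+\lambda\tau)e^{-\lambda\tau}\approx0.80$. The largest payoff increment is $\Delta=n_sr\,d^2/2$. The reward is tuned by $n_sr\,P_{succ}(\Psi)=g\tau$, so every relay satisfies \eqref{eq:willing} with $m=\Psi-1=14$.

\begin{center}
\begin{tabular}{lll}
\hline
Result&Range of $\beta n_sr$&Almost sure conclusion\\
\hline
\cite{cms}&up to about $0.16$&convergence to the unique rest point\\
\cite{chahin}&below $1$&convergence to the unique rest point\\
Theorem~\ref{thm:eight}&up to $8/d\approx10$&convergence to the unique rest point\\
Theorem~\ref{thm:quad}&up to $484$&convergence to the unique rest point\\
Theorem~\ref{thm:all}&all values&convergence to a rest point\\
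\hline
\end{tabular}
\end{center}

\medskip
At $\beta n_sr=484$ all relays have the same limiting activation probability. By \eqref{eq:eps}, none can gain more than $1.2\%$ of its activation cost by deviating.

\section{Discussion of Assumptions, Limitations and Future Work}\label{sec:discuss}

{\noindent\bf Zero-sum utility}: Under Assumption R alone, we have not found the exact convergence threshold for Scenario 1. Propositions~\ref{prop:mono} and~\ref{prop:race} give a unique rest point when $\beta n_sr_id_i\le4$ for all $i$, but we can prove convergence only in a smaller range. If $\mathcal B$ is the set of predecessors of $i$ in a list, then $(\sum_{j\in\mathcal B}p_j)\prod_{j\in\mathcal B}q_j\le1/e$. Hence $\sum_jp_jq_j|\partial W_i/\partial p_j|\le d_i/e$, and $x\mapsto G(x)$ is a maximum-norm contraction when $\beta n_sr_id_i<e/2$ for all $i$. Such a contraction implies almost sure convergence \cite{cms}.

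{\noindent\bf Mobility pattern}: The value $8$ is a worst case over networks. The example of Theorem~\ref{thm:fail} uses correlated delivery times and three relays with very high costs. We do not know the convergence threshold for independent heterogeneous delivery times or for equal costs. Dependence between rounds is not covered.

{\noindent\bf Routing}: Assumption R excludes forwarding between relays, which makes delivery times depend on who is active. Theorem~\ref{thm:all} covers such protocols when Assumption H holds.

{\noindent\bf Speed of learning}: Our results are asymptotic. An action that is rarely played is rarely updated, so convergence may be slow when $\beta$ is large.

\section{Conclusion}\label{sec:concl}

For the fixed regret utility and a race for the reward, the learning algorithm converges almost surely for all populations, costs and mobility patterns if and only if $\beta n_sr\le8$. A designer can therefore choose $\beta$ knowing only the reward and the number of sources. Under homogeneous mobility every temperature gives convergence. If delivery times are also independent and enough relays are willing to take part, the limit remains unique up to values of $\beta n_sr$ that grow as the square of the target number of active relays.

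\begin{thebibliography}{99}

\bibitem{ax} J. Ax. On Schanuel's conjectures. {\em Ann. of Math.}, 93:252--268, 1971.

\bibitem{benaim} M. Bena\"{\i}m. Dynamics of stochastic approximation algorithms. In {\em S\'eminaire de Probabilit\'es XXXIII}, Lecture Notes in Math. 1709, pages 1--68. Springer, 1999.

\bibitem{bravo} M. Bravo. An adjusted payoff-based procedure for normal form games. {\em Math. Oper. Res.}, 41, 2016. arXiv:1106.5596.

\bibitem{chahin} W. Chahin, H. B. A. Sidi, R. El-Azouzi, F. De Pellegrini, and J. Walrand. Incentive mechanisms based on minority game in heterogeneous DTNs. arXiv:1207.6760, 2012.

\bibitem{cms} R. Cominetti, E. Melo, and S. Sorin. A payoff-based learning procedure and its application to traffic games. {\em Games Econom. Behav.}, 70:71--83, 2010.

\bibitem{cgm} P. Coucheney, B. Gaujal, and P. Mertikopoulos. Penalty-regulated dynamics and robust learning procedures in games. {\em Math. Oper. Res.}, 40, 2015. arXiv:1303.2270.

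\bibitem{duffy} J. Duffy and E. Hopkins. Learning, information, and sorting in market entry games: theory and evidence. {\em Games Econom. Behav.}, 51:31--62, 2005.

\bibitem{dumett} M. A. Dumett and R. Cominetti. On the stability of an adaptive learning dynamics in traffic games. arXiv:1807.01256, 2018.

\bibitem{fitzhugh} R. FitzHugh. Impulses and physiological states in theoretical models of nerve membrane. {\em Biophys. J.}, 1:445--466, 1961.

\bibitem{gao} B. Gao and L. Pavel. On passivity, reinforcement learning and higher-order learning in multi-agent finite games. arXiv:1808.04464, 2018.

\bibitem{hs} J. Hofbauer and W. H. Sandholm. On the global convergence of stochastic fictitious play. {\em Econometrica}, 70:2265--2294, 2002.

\bibitem{kets} W. Kets and M. Voorneveld. Congestion, equilibrium and learning: the minority game. arXiv:0708.3542, 2007.

\bibitem{leslie} D. S. Leslie and E. J. Collins. Individual Q-learning in normal form games. {\em SIAM J. Control Optim.}, 44:495--514, 2005.

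\bibitem{loj} S. {\L}ojasiewicz. {\em Ensembles semi-analytiques}. IHES lecture notes, 1965.

\bibitem{pemantle} R. Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. {\em Ann. Probab.}, 18:698--712, 1990.

\bibitem{rosen} J. B. Rosen. Existence and uniqueness of equilibrium points for concave $n$-person games. {\em Econometrica}, 33:520--534, 1965.

\bibitem{rosenthal} R. W. Rosenthal. A class of games possessing pure-strategy Nash equilibria. {\em Internat. J. Game Theory}, 2:65--67, 1973.

\bibitem{wang} T. Wang. Sharp spectral thresholds for logit fixed points. arXiv:2605.15651, 2026.

\end{thebibliography}

\end{document}
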